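# How wrong can the variances be? Sharp tolerance of the `dotears` loss

Claude

*Autonomous unpublished manuscript*

## Abstract

`dotears` estimates a causal directed acyclic graph (DAG) with a weighted least squares loss, pooled over observational data and one hard intervention on each of $p$ nodes. Its weights are correct only if all interventions rescale the error variance of their targets by the same factor. We ask how far the weights can deviate while the loss still identifies *every* DAG. For knockdown-strength interventions and large $p$, an explicit inequality between pairs of nodes is necessary and sufficient. For interventions of common strength $t$, the tolerated variance ratio is $1+(\tau(t)+o(1))/p$, and we compute $\tau$. It has a phase transition at $t\approx29.2$. Below this value the worst error involves one pair of nodes; above it the worst error reverses the whole causal order, and $\tau$ grows only like $\sqrt t$. We also give explicit guarantees for every $p$, and a data transformation that makes `dotears` consistent without a shared intervention effect.

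## 1 Introduction

Perturb-seq experiments knock down genes one at a time and measure the response of the transcriptome [1]. Such data identify an acyclic regulatory network, and likelihood methods with free error variances estimate it consistently in the Gaussian case [2]. Least squares losses are attractive because they fit easily into continuous optimization over DAGs [3]. However, their minimizers depend on the error variances [4, 5].

Xue *et al.* address this dependence with `dotears` [6]. They weight each gene by its inverse variance under its own knockdown, and sum the loss over all experiments. Their analysis assumes that every knockdown divides the error variance of its target by the same $\alpha^2$. No experiment meets this assumption exactly, and they examine its failure only in simulations.

Existing guarantees for misspecified variances depend on the unknown graph. Loh and Bühlmann allow a ratio of misspecification factors below $1+\xi/p$, where $\xi$ is the score gap of the true DAG [5, Theorem 9]. This gap can be arbitrarily small. Ghoshal and Honorio treat misspecification for a different algorithm, under conditions on the true model [7]. Chang and Kim allow any variances that increase along the true order [8]. With observational data such dependence is unavoidable, since any misspecification reverses some weak edge.

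We show that the pooled loss has a positive tolerance valid for all DAGs at once, with no condition on sparsity, edge weights or faithfulness. We then determine this tolerance **1.)** up to constants in finite dimension, **2.)** exactly for knockdowns in large networks, and **3.)** with its sharp asymptotic constant at every intervention strength. To our knowledge, the question has not been studied before.

## 2 Model

### 2.1 Formulation

We follow the notation of [6]. Let $p\ge2$, and let $\mathcal D\subset\mathbb R^{p\times p}$ be the set of weighted adjacency matrices of DAGs. The observational system is
$$X^{(0)}=X^{(0)}W_0+\epsilon,\qquad W_0\in\mathcal D .$$
The errors $\epsilon_j$ are independent and centered, with variances $\sigma_j^2>0$.

### 2.2 Interventions

**Assumption 1.** In system $k\in\{1,\dots,p\}$, the equation for node $k$ becomes $X_k^{(k)}=\zeta_k$, where $\zeta_k$ is independent of the errors and $\mathbb E\zeta_k^2=t_k\sigma_k^2>0$. All other equations and error variances are unchanged.

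We call $t_k$ the *strength* of the intervention. It includes any mean shift. The model of [6] has centered $\zeta_k$ and $t_k=\alpha^{-2}$ for all $k$.

Let $W^{(0)}=W$, and let $W^{(k)}$ be $W$ with column $k$ set to zero. For a positive diagonal $\Omega$, the unpenalized population loss of `dotears` is proportional to
$$\mathcal L_\Omega(W)=\sum_{k=0}^p\mathbb E\left\|\left(X^{(k)}-X^{(k)}W^{(k)}\right)\Omega^{-1/2}\right\|^2. \tag{1}$$
The choice $\Omega=I$ is called NO TEARS interventional in [6].

## 3 Safe weights

The misspecification factors are $a_j=\sigma_j^2/\Omega_{jj}$. Rescaling the loss, we take $\min_ja_j=1$, and write
$$\kappa=\max_ja_j,\qquad\eta=\kappa-1,\qquad\bar a=\Big(\prod_ja_j\Big)^{1/p},\qquad\Psi=\sum_ja_j-p\bar a .$$
For $\kappa\le2$, $\Psi$ is within constant factors of $\sum_j(a_j-\bar a)^2$. Rescaling the variables, we also take $\sigma_j=1$.

**Definition.** Given the strengths, $a$ is *safe* if every $W_0\in\mathcal D$ is the unique minimizer over $\mathcal D$ of its own loss (1). The *tolerance* $\kappa_p(t)$ is the supremum of those $K$ for which every $a$ with $\kappa\le K$ is safe when all strengths equal $t$.

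Consider first the graph whose only edge is $X_1\overset{w}{\to}X_2$. It scores at least as well as every reversal exactly when
$$\frac{a_1}{a_2}\le\Big(1+\frac{t_1}{p-1}\Big)\Big(1+w^2+\frac{t_2}{p-1}\Big). \tag{2}$$
As $t_1,t_2\to0$, this is the varsortability cutoff of [6] in standardized units. It suggests a tolerance near $1+2t/p$.

This suggestion is too optimistic. Other nodes can mediate the edge or act as proxies for its child, so that intervening on them changes the apparent edge weight.

**Proposition 1.** If $a$ is safe, then
$$\max\Big\{\frac{a_j}{a_l},\frac{a_l}{a_j}\Big\}\le\frac{p-1+t_j}{p-2+(1+t_l)^{-1}}\qquad\text{for all }j\ne l. \tag{3}$$
If (3) fails, some $W_0$ does not minimize its loss.

All proofs are in the Supplementary Material.

## 4 Results

### 4.1 Pooling gives a tolerance that is uniform over DAGs

**Theorem 1.**

(a) If $\min_kt_k>p\max\{4\eta,9\Psi\}$, then $a$ is safe.

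(b) If $p\ge8$, $\kappa\le2$ and $a$ is safe, then $\max_kt_k\ge p\max\{\eta,\Psi\}/16$.

Up to constants, the safe region for $\kappa\le2$ and common strength $t$ is thus a cube of width $t/p$ intersected with a ball of radius $\sqrt{t/p}$. In particular, for $p\ge8$,
$$\min\{\kappa_p(t)-1,\,1\}\asymp\min\{t/p,\ \sqrt t/p,\ 1\}.$$
Tolerating a twofold variance ratio requires $t$ of order $p^2$, whereas (2) suggests order $p$.

### 4.2 The pairwise condition is exact for knockdowns

**Theorem 2.** For every $t_->0$ there is a $p_0$ such that, if $p\ge p_0$ and all $t_k\in[t_-,4]$, then $a$ is safe if and only if (3) holds.

For `dotears` itself, (3) reduces to one inequality. Let the interventions be centered, with gene-specific $t_k=\alpha_k^{-2}$. Let $\hat W$ be a global minimizer of the unpenalized empirical `dotears` loss. Call it *universally consistent* if, for every $W_0$, $\hat W\to W_0$ almost surely as the number of i.i.d. samples from each system grows.

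**Corollary 1.** Under the conditions of Theorem 2, $\hat W$ is universally consistent if and only if
$$(p-1)(t_{\max}-t_{\min})\le t_{\min}^2+\frac{t_{\max}^2}{1+t_{\max}}. \tag{4}$$
Condition (4) is necessary for all $p$ and all strengths.

For $\alpha_k\approx4$ and $p=100$, the factors $\alpha_k^2$ must agree to about $0.12\%$.

### 4.3 Strong interventions have a phase transition

Define
$$\tau_1(t)=t+\frac t{1+t},\qquad\tau_2(t)=\inf_{T>0}\Big\{2T+\frac{4t(1-e^{-T/2})}{T}\Big\}.$$
These functions cross at a unique $t^*>0$, with $\tau_1<\tau_2$ before the crossing. Numerically, $t^*\approx29.2$. As $t\to\infty$, $\tau_2(t)\sim4\sqrt{2t}$.

**Theorem 3.** For every $t>0$,
$$\lim_{p\to\infty}p\,(\kappa_p(t)-1)=\min\{\tau_1(t),\tau_2(t)\}.$$
If $t<t^*$, then for all sufficiently large $p$,
$$\kappa_p(t)=\frac{p-1+t}{p-2+(1+t)^{-1}}.$$

Above $t^*$, the worst true graphs are dense and the competing graph reverses their order. Its residuals are, up to scale, a rotation of the true errors in a single plane. The penalty for this rotation is at most about $4t$, although it changes all $p$ residual variances.

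### 4.4 Amplification removes the shared effect assumption

Let $b_k$ be the vector of coefficients from regressing $X^{(k)}$ on $X_k^{(k)}$. After computing the `dotears` weights, replace $X^{(k)}$ by
$$X^{(k)}+(\sqrt L-1)\,X_k^{(k)}b_k .$$
This is the data transformation of anchor regression [9], with the target as anchor. The loss remains quadratic.

**Corollary 2.** For every $p$ and all $\alpha_1,\dots,\alpha_p>0$, the amplified estimator is universally consistent if $L>9p^2\eta\max_k\alpha_k^2$.

By Theorem 1(b), the order $p^2$ cannot be improved.

## 5 Discussion

A complete set of interventions makes least squares robust to misspecified variances, but only by a margin of order $1/p$. This limit belongs to the loss, since amplifying the same data removes it.

Our results concern global minimizers and worst-case graphs. Those graphs have weak edges, so there is no conflict with the robustness reported in [6] for edge weights of magnitude at least $0.3$. We do not compute $p_0$, and we do not know whether Theorem 2 holds for every $p$. The finite-sample cost of amplification also remains open.

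## 6 Supplementary Material

### 6.1 The excess loss

Number the nodes in a true causal order. For a candidate $W\in\mathcal D$, set
$$A=I-W^\top,\qquad B=(I-W_0^\top)^{-1},\qquad M=AB,\qquad\Delta=\mathcal L_\Omega(W)-\mathcal L_\Omega(W_0).$$
Thus $B$ is unit lower triangular. Let $N^0=M$. For $k\ge1$, the matrix $M-M_{\cdot k}B_{k\cdot}$ has zero $k$th column. Let $N^k$ be this matrix with row and column $k$ deleted. Submatrices keep their node labels, $N_S$ is a principal submatrix, and $D=\operatorname{diag}(a)$ is restricted as needed.

Call a matrix *admissible* if all its trailing principal minors equal 1. Let $r_j(N)$ be the squared norm of row $j$, and define
$$g(N)=\sum_j(r_j(N)-1),\qquad\Phi(N)=\sum_ja_j(r_j(N)-1),\qquad d_j(N)=N_{jj}-1,$$
$$\operatorname{off}_j(N)^2=\sum_{l>j}(N_{jl}^2+N_{lj}^2),\qquad\operatorname{off}(N)^2=\sum_j\operatorname{off}_j(N)^2 .$$
For admissible $N$, with $S$ its indices after $j$, the Schur complement formula gives
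$$d_j(N)=N_{jS}N_S^{-1}N_{Sj}. \tag{5}$$
Let $\phi(x)=x-1-\log x$, and note that $\phi(x)\ge(\sqrt x-1)^2$.

**Lemma 1.** Every $N^k$ is admissible, $\operatorname{off}(M)>0$ unless $W=W_0$, and
$$\Delta=\sum_{k=0}^p\Phi(N^k)+\sum_{k=1}^pt_k\sum_{j\ne k}a_jM_{jk}^2. \tag{6}$$

**Lemma 2.** Let $N$ be admissible, $g=g(N)$ and $f=\operatorname{off}(N)$.

(a) $g\ge\sum_j\phi(r_j(N))\ge0$, $\ \|NN^\top-I\|_F\le2\sqrt g+g$, and $\lambda_{\min}(NN^\top)\ge1-\sqrt{2g}$.

(b) $\Phi(N)\ge-\sum_j\bar a\,\phi(a_j/\bar a)$, summed over the indices of $N$. The sum over all $p$ nodes equals $\Psi$.

(c) If $f\le1/3$, every trailing block satisfies $\|N_S-I\|\le4f/3$ and $\|N_S^{-1}\|\le2$ in operator norm. Moreover, for any real weights $w_j$,
$$\sum_jw_j(r_j(N)-1)=\sum_{j<l}\left[w_j(N_{jl}+N_{lj})^2-(w_j-w_l)N_{lj}^2\right]+O(\|w\|_\infty f^3).$$

The rows of $B$ may be huge, so $N^k$ need not be close to $M$. The next lemma controls $N^k$ regardless. With $S=\{l>j\}$, define
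$$y^j=(M_{jS}M_S^{-1})^\top,\qquad z^j=M_S^{-1}M_{Sj}.$$

**Lemma 3.** Let $N=N^k$, $j\ne k$ and $R=\{l>j\}\setminus\{k\}$. At least one of the following holds:

- (I) $N_{Rj}=N_Rz^j_R$, and hence $d_j(N)=N_{jR}z^j_R$.
- (II) $N_{jR}=(y_R^j)^\top N_R$, and hence $d_j(N)=(y^j_R)^\top N_{Rj}$.

We say that $j$ has *type I* in system $k$ if (I) holds, and *type II* otherwise.

#### 6.1.1 Proof of Lemma 1

As a column vector,
$$X^{(k)}=(B-B_{\cdot k}B_{k\cdot})\epsilon+B_{\cdot k}\zeta_k, \tag{7}$$
since this vector satisfies the equations of system $k$. The residual of node $j\ne k$ is $(AX^{(k)})_j$, with second moment $r_j(N^k)+t_kM_{jk}^2$. The residual of node $k$ does not depend on $W$. This gives (6).

For trailing $S$, triangularity of $B$ gives $M_S=A_SB_S$, and both factors have determinant 1. Likewise, $N^k$ is a principal submatrix of $A$ times a unit lower triangular matrix. Finally, $\operatorname{off}(M)=0$ and (5) force $M=I$. ∎

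#### 6.1.2 Proof of Lemma 2

(a) Hadamard's inequality gives $\sum\log r_j\ge0$, which proves the first claim. The eigenvalues $\lambda_i$ of $NN^\top$ have product 1, so $g=\sum\phi(\lambda_i)$. Now use $|\lambda-1|\le2\sqrt{\phi(\lambda)}+\phi(\lambda)$, and $\phi(\lambda)\ge(1-\lambda)^2/2$ for $\lambda\le1$.

(b) Sum $a_jr_j\ge\bar a+\bar a\log(a_jr_j/\bar a)$ and use $\sum\log r_j\ge0$. This is a weighted form of the determinant argument of [5].

(c) Write $f_j=\operatorname{off}_j(N)$. We show $|d_j|\le f_j^2$ by downward induction. If this holds on $S=\{l>j\}$, then $\|N_S-I\|\le f+f^2\le4f/3<1/2$. Hence $\|N_S^{-1}\|\le2$, and (5) gives $|d_j|\le f_j^2$. It also gives $d_j=N_{jS}N_{Sj}+O(ff_j^2)$. Substitute this into $r_j-1=2d_j+d_j^2+\sum_{l\ne j}N_{jl}^2$. ∎

#### 6.1.3 Proof of Lemma 3

Let $J=\{j,\dots,p\}$. If $k<j$, then $N_J=M_J$ and both statements hold.

Let $k>j$. By (5), the first column of $M_J^{-1}$ is $\hat z=(1,-z^j)$ and its first row is $\hat y^\top=(1,-y^j)^\top$. Since $A_J^{-1}=B_JM_J^{-1}$,
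$$(A_J^{-1})_{kj}=B_{kJ}\hat z,\qquad(A_J^{-1})_{jk}=\hat y_k .$$
The candidate is acyclic, so one of these entries vanishes. Put $\tilde N=M_J-M_{Jk}B_{kJ}$.

If $B_{kJ}\hat z=0$, then $\tilde N\hat z=M_J\hat z=e_j$, and the rows in $R$ give (I). If $\hat y_k=0$, use $\hat y^\top M_{Jk}=0$ to get $\hat y^\top\tilde N=e_j^\top$. The columns in $R$ then give (II). The formulas for $d_j$ follow from (5). ∎

### 6.2 Proof of Proposition 1

For nodes $1$ and $l$, put $\varrho=a_1/a_l$. For $0\le n\le p-2$, define
$$\mathcal F_n(Y,Z)=(1+t_l)Y^2+2\sqrt\varrho\,YZ+(1+t_1)Z^2-(\varrho-1)\left[nY^2+(p-2-n)Z^2\right]. \tag{8}$$
By a Schur complement, $\mathcal F_{p-2}$ is positive semidefinite exactly when
$$\varrho\le\frac{p-1+t_l}{p-2+(1+t_1)^{-1}}.$$
The same holds for $\mathcal F_0$ with $t_1$ and $t_l$ exchanged. Since $\mathcal F_n$ is affine in $n$, condition (3) makes every $\mathcal F_n$ positive semidefinite.

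If (3) fails, label the offending nodes $1,2$ with $a_1>a_2$. Then $\mathcal F_0$ or $\mathcal F_{p-2}$ takes a negative value. We realize both forms. When $X_2=wX_1+\epsilon_2$, predicting $X_1$ by $\delta X_2$ and $X_2$ by zero has excess
$$F(w,\delta)=a_2w^2+a_1(\delta^2-2\delta w+\delta^2w^2).$$
In both constructions below, $X_1=\epsilon_1$, and the candidate predicts $X_2$ by zero and keeps the true equations of all nodes $k\ge3$.

**Mediators.** Let $X_k=KX_1+\epsilon_k$ for $k\ge3$, and
$$X_2=(w-(p-2)\mu)X_1+\frac\mu K\sum_{k\ge3}X_k+\epsilon_2 .$$
The candidate predicts $X_1$ by $\delta X_2$. As $K\to\infty$,
$$\Delta\to F(w,\delta)+(p-2)F(w-\mu,\delta)+a_2t_1w^2+a_1t_2\delta^2 .$$
Choose $w-\mu=\varrho\delta$. The limit is $\mathcal F_{p-2}(-\sqrt{a_1}\delta,\sqrt{a_2}w)$ plus quartic terms.

**Proxies.** Let $X_2=wX_1+\epsilon_2$, and $X_k=KX_2+\epsilon_k$ for $k\ge3$. The candidate predicts $X_1$ by $(\delta-(p-2)\mu)X_2+\frac\mu K\sum_{k\ge3}X_k$. The limit is as above, with $F(w,\delta-\mu)$ in the second term. Choosing $\delta-\mu=w$ gives $\mathcal F_0(-\sqrt{a_1}\delta,\sqrt{a_2}w)$ plus quartic terms.

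Taking $(w,\delta)$ small in a negative direction, and then $K$ large, gives $\Delta<0$. Setting $\mu=0$ and minimizing over $\delta$ gives (2). ∎

### 6.3 Bounds in every dimension

The following construction reverses the whole order.

**Lemma 4.** Let $r_1\le\dots\le r_p$ be positive with product 1, not all equal, and let $c=\prod_{r_j>1}r_j^{-1/2}$. There are distinct $W_0,W\in\mathcal D$ and an orthogonal $Q$ with $M=\operatorname{diag}(\sqrt{r_j})\,Q$ and $\operatorname{off}(Q)^2\le4(1-c)$. They satisfy
$$\Delta=p\sum_ja_j(r_j-1)+\sum_{j\ne k}a_jr_j\left(\chi_{jk}+t_kQ_{jk}^2\right), \tag{9}$$
where the sums over $j\ne k$ run over both indices, and
$$\sum_{j\ne k}\chi_{jk}\le2\sum_k\phi(r_k),\qquad\sum_{j\ne k}|\chi_{jk}|\le20/c^2 .$$

#### 6.3.1 Proof of Lemma 4

Let $m$ be the last index with $r_m\le1$. Put $q_j=\prod_{l\ge j}r_l^{-1/2}$ and $\delta_j=|q_{j+1}-q_j|$. Then $q$ decreases from $q_1=1$ to $q_{m+1}=c$, and increases to $q_{p+1}=1$.

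Let $x'$ and $x$ be the unit vectors supported on $\{j\le m\}$ and $\{j>m\}$ respectively, with entries $\sqrt{\delta_j/(1-c)}$. Define the rotation
$$Q=I-(1-c)(xx^\top+x'x'^\top)+\sqrt{1-c^2}\,(xx'^\top-x'x^\top).$$
Then $Q_{kk}=1-\delta_k$, so $\operatorname{off}(Q)^2\le2\sum\delta_k=4(1-c)$.

Let $J=\{k,\dots,p\}$. The minor $\det Q_J$ equals $1-(1-c)|x_J|^2$ for $k>m$, and $c+(1-c)|x'_J|^2$ for $k\le m$. In both cases it equals $q_k$. Hence $M$ is admissible. It therefore factors as $AB$ with $A$ unit upper and $B$ unit lower triangular, which defines $W$ and $W_0$.

Since $B=A^{-1}M$, we have $B_{k\cdot}=\beta^\top Q$, where $\beta$ is supported on $J$ and $\beta_J^\top Q_J=e_k^\top$. Thus
$$r_j(N^k)=r_j(1+\chi_{jk}),\qquad\chi_{jk}=Q_{jk}^2|\beta|^2-2Q_{jk}\beta_j ,$$
which proves (9). Put $h=\sqrt{r_k}-1$, so that $\delta_k=q_k|h|$. Cramer's rule gives $\beta_k=q_{k+1}/q_k=1+h$.

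The block $Q_{J^cJ}$ has rank at most one, so $Q_J^\top Q_J=I-vv^\top$ with $1-|v|^2=q_k^2$. Directly, $v_k^2=\sum_{j<k}Q_{jk}^2$ equals $\delta_k(1+q_k)$ for $k>m$, and $\delta_k(1-q_k)$ for $k\le m$. In both cases,
$$|\beta|^2=1+v_k^2/q_k^2=1+h+\delta_k/q_k^2 .$$
Using $\sum_jQ_{jk}\beta_j=1$, we obtain for fixed $k$
$$\begin{aligned}\sum_{j:\,j\ne k}\chi_{jk}&=\delta_k(2-\delta_k)|\beta|^2-2+2(1-\delta_k)(1+h)\\&=(1+h)(2-\delta_k^2)-2+(2-\delta_k)h^2\ \le\ 2h+2h^2 .\end{aligned}$$
The right side is at most $r_k-1+\phi(r_k)$, and $\sum(r_k-1)=\sum\phi(r_k)$. This gives the first bound.

For the second, note that $\sum_{j\ne k}Q_{jk}^2\le2\delta_k$, $\sum_{j\ne k}\beta_j^2\le2\delta_k/c^2$ and $|\beta|^2\le3/c^2$ for fixed $k$. By Cauchy–Schwarz, column $k$ contributes at most $10\delta_k/c^2$, and $\sum\delta_k\le2$. ∎

#### 6.3.2 Proof of Theorem 1

**(a)** Let $W\ne W_0$. Put $E_j^2=\sum_{l>j}(a_jM_{jl}^2+a_lM_{lj}^2)$ and $E^2=\sum E_j^2>0$. The last term of (6) is at least $t_{\min}E^2$. Each node occurs in $p$ of the matrices $N^k$. If $E>1/3$, Lemma 2(b) therefore gives $\Delta\ge t_{\min}/9-p\Psi>0$.

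Suppose $E\le1/3$. Lemma 2(c) applies to both $M$ and $D^{1/2}MD^{-1/2}$, so
$$a_j|y^j|^2\le4E_j^2,\qquad|D^{1/2}z^j|^2\le4E_j^2 .$$
Fix $N=N^k$. Set $(\mu_j,\nu_j)=(a_j,1)$ for nodes of type I, and $(1,a_j)$ for nodes of type II. The matrix $N'_{jl}=\sqrt{\nu_j/\nu_l}\,N_{jl}$ is admissible, and
$$a_jN_{jl}^2=\mu_j\nu_lN_{jl}'^2\ge(\mu_j+\nu_l-1)N_{jl}'^2 .$$
Summing,
$$\Phi(N)\ge g(N')+\sum_{\text{type I}}(a_j-1)(|N'_{j\cdot}|^2-1)+\sum_{\text{type II}}(a_j-1)(|N'_{\cdot j}|^2-1).$$
For type I, Lemma 3 gives
$$|N'_{j\cdot}|^2-1\ge\sum_{l\in R}\left(2N_{jl}z^j_l+N_{jl}^2/a_l\right)\ge-|D^{1/2}z^j|^2 .$$
For type II, it gives
$$|N'_{\cdot j}|^2-1\ge\sum_{l\in R}\left(2N_{lj}y^j_l+N_{lj}^2/a_j\right)\ge-a_j|y^j|^2 .$$
Hence $\Phi(N^k)\ge-4\eta\sum_{j\ne k}E_j^2$, and $\Delta\ge(t_{\min}-4p\eta)E^2>0$.

**(b)** Proposition 1 gives $(p-2)\eta\le2t_{\max}$, which proves the bound involving $\eta$.

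If $\Psi>0$, order the nodes by decreasing $a_j$ and apply Lemma 4 with $r_j=\bar a/a_j\le2$. The functions $\phi(r)$ and $\phi(1/r)$ vanish at 1, and their derivatives have ratio $r$. So $\sum\phi(r_j)\le2\sum\phi(1/r_j)=2\Psi/\bar a$. Safety and (9) give $0<\Delta\le-(p-4)\Psi+8t_{\max}$, which proves the bound involving $\Psi$. ∎

### 6.4 Sharp thresholds

Consider a sequence of instances with $p\to\infty$, $W\ne W_0$, $\eta=O(1/p)$, and all strengths in a fixed interval $[t_-,t_+]\subset(0,\infty)$. All error terms are uniform over nodes and systems. The letter $c$ now denotes positive constants, which may change between occurrences. Set
$$P=\sum_kt_k\sum_{j\ne k}M_{jk}^2 .$$
If (3) holds, then with $\theta=\max\{t_j,t_l\}$,
$$p|a_j-a_l|\le t_j+t_l-\frac{\theta^2}{1+\theta}+o(1). \tag{10}$$

Proposition 2 handles candidates with $M$ near $I$, and Proposition 3 handles the rest.

**Proposition 2.** If (3) holds and $P\to0$, then $\Delta>0$ for all large $p$.

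**Lemma 5.** Let $Q$ be orthogonal and $j\notin S$. If $q=\det Q_S$ and $q'=\det Q_{S\cup\{j\}}$ are nonnegative, then $|Q_{jj}|\le1-|q'-q|$.

**Proposition 3.** Suppose $\Delta\le0$ along the sequence. There are $q_j\in(0,1]$ and $\ell\in\mathbb R^p$, with $\sum\ell_j=0$ and $T=\|\ell\|_1/2$ bounded, such that
$$\Delta\ge2T^2+p\sum_ja_j\ell_j+P-o(1), \tag{11}$$
$$P\ge\sum_jt_jq_j|\ell_j|-o(1),\qquad\sum_jq_j|\ell_j|\ge4(1-e^{-T/2})-o(1). \tag{12}$$

#### 6.4.1 Proof of Proposition 2

Write $u=\operatorname{off}(M)\to0$, $u_j=\operatorname{off}_j(M)$ and $\bar u^2=u^2-u_1^2$. By Lemma 2(c), $|y^j|,|z^j|\le2u_j$. Let $y=y^1$, $z=z^1$, $\varrho_l=a_1/a_l$, and
$$m_{jl}=\max\{|M_{jl}|,|M_{lj}|\},\qquad\Gamma=\sum_{2\le j<l}(a_j-a_l)_+m_{jl}^2 .$$
For $k\ge2$, define $v_k$ and $\Lambda_k$ by the type of node 1 in system $k$:
$$\text{I: }\ v_k=z_{-k},\quad\Lambda_k=-\sum_{l\ne1,k}(\varrho_l-1)a_lz_l^2;\qquad\text{II: }\ v_k=y_{-k},\quad\Lambda_k=-\sum_{l\ne1,k}(\varrho_l-1)a_1y_l^2 .$$
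Here the subscript $-k$ deletes coordinate $k$. Steps 1–3 prove
$$\Phi(N^k)\ge\Lambda_k+\tfrac14|v_k|^4-\Gamma-o(\bar u^2/p). \tag{13}$$

**Step 1: reduction to small $N^k$.** Lemma 3 and Cauchy–Schwarz give $\sum_j|d_j(N^k)|\le2u\operatorname{off}(N^k)$. Thus
$$\Phi(N^k)\ge\operatorname{off}(N^k)^2-4\kappa u\operatorname{off}(N^k).$$
If $\operatorname{off}(N^k)>5u$, this is at least $u^2$. Then (13) follows, because $\Lambda_k$ and $|v_k|^4$ are $o(u^2)$. Assume from now on that $\operatorname{off}(N^k)\le5u$.

**Step 2: nodes after the first.** Let $H$ be $N^k$ without row and column 1. Put $g=g(H)$ and $f=\operatorname{off}(H)$. As in Step 1, $g\ge f^2-4\bar uf$. Hence $f^2\le2g+16\bar u^2$ and $f^3=o(g+\bar u^2)$. Lemma 2(c), with weights $1$ and then $a_j-1$, gives
$$\sum_{j<l}(H_{jl}+H_{lj})^2=g+O(f^3),\qquad\Phi(H)\ge g-\sum_{j<l}(a_j-a_l)_+H_{lj}^2-O(f^3/p).$$
By Lemmas 3 and 2(c), each $j$ satisfies $H_{Rj}=M_{Rj}+O(uu_j)$ or $H_{jR}=M_{jR}+O(uu_j)$ in Euclidean norm. Combining this with the first identity above,
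$$|H_{lj}|\le m_{jl}+\vartheta_{jl},\qquad\sum_{j<l}\vartheta_{jl}^2=O(g)+o(\bar u^2).$$
Since $\eta=O(1/p)$ and $\bar u\sqrt g/p\le p^{-1/2}(g+\bar u^2/p)$, we obtain
$$\Phi(H)\ge(1-o(1))g-\Gamma-o(\bar u^2/p). \tag{14}$$

**Step 3: the first node.** Let $b^\top$ and $b'$ be the off-diagonal parts of the first row and first column of $N^k$, and let $v=v_k$. Then
$$\Phi(N^k)-\Phi(H)=a_1\left[(1+d_1)^2+|b|^2-1\right]+b'^\top Db' .$$
In type I, $b'=Hv$ and $d_1=b^\top v$. Minimizing over $b$ gives the lower bound
$$v^\top H^\top DHv-\frac{a_1|v|^2}{1+|v|^2}.$$
In type II, $b=H^\top v$ and $d_1=v^\top b'$. Minimizing over $b'$ gives the lower bound
$$a_1|H^\top v|^2-\frac{a_1s}{1+s},\qquad s=a_1v^\top D^{-1}v .$$
By Lemma 2(a) and $\|H-I\|\le4f/3$, each bound is at least
$$\Lambda_k+(1-o(1))|v|^4-\left(\kappa\sqrt{2g}+O(f/p)\right)|v|^2 .$$
Now use $\sqrt{2g}\,|v|^2\le\frac34g+\frac23|v|^4$ and $(f/p)|v|^2\le p^{-1/2}(f^2/p+|v|^4)$. Adding (14) proves (13).

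**Step 4: summation.** Let $S=\{2,\dots,p\}$. Node 1 is a source, so $N^1=M_S$. Thus $\Phi(M_S)$ occurs in both $\Phi(N^0)$ and $\Phi(N^1)$. By Lemma 2(c),
$$2\Phi(M_S)+\sum_{j\ne l\in S}t_la_jM_{jl}^2\ge\sum_{2\le j<l}\left[2(M_{jl}+M_{lj})^2+t_lM_{jl}^2+t_jM_{lj}^2\right]-o(\bar u^2).$$
Minimizing over the smaller entry shows that each bracket is at least
$$\Big(t_j+t_l-\frac{\theta^2}{2+\theta}\Big)m_{jl}^2 .$$
This coefficient exceeds the bound in (10) by a positive constant. So these terms exceed $(p-1)\Gamma$ by at least $c\bar u^2$.

It remains to collect row and column 1 of $M$, in $\Phi(N^0)$ and in the last term of (6). We have $M_{1S}=y^\top M_S$, $M_{S1}=M_Sz$, $d_1(M)=y^\top M_Sz$ and $\|M_S-I\|=O(\bar u)$. These terms therefore sum to at least $G_0-O(\bar uu_1^2)$, where
$$G_0=\sum_{l\ge2}\left[a_1(1+t_l)y_l^2+2a_1y_lz_l+a_l(1+t_1)z_l^2\right]\ge cu_1^2 .$$
Put $G=G_0+\sum_{k\ge2}\Lambda_k$. By (13),
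$$\Delta\ge c\bar u^2-O(\bar uu_1^2)+G+\tfrac14\sum_{k\ge2}|v_k|^4 .$$
Coordinate $l$ contributes $\mathcal F_n(\sqrt{a_1}y_l,\sqrt{a_l}z_l)$ to $G$, where $n$ counts the systems $k\notin\{0,1,l\}$ in which node 1 has type II. Thus $G\ge0$ by (3) and Section 6.2.

If $G\ge G_0/2$, then $G\ge cu_1^2$. Otherwise $\sum|\Lambda_k|\ge cu_1^2$. Since $\Lambda_k=O(|v_k|^2/p)$, Cauchy–Schwarz then gives $\sum|v_k|^4\ge cpu_1^4$. In either case,
$$\Delta\ge c\bar u^2-O(\bar uu_1^2)+c\min\{p,u^{-2}\}\,u_1^4 .$$
The last coefficient diverges and $u>0$, so $\Delta>0$ eventually. ∎

#### 6.4.2 Proof of Lemma 5

We use the determinantal process with kernel $(I-Q)/2$, whose parities are described by the principal minors of $Q$ [10]. Let $Q$ be $n\times n$. For $s\in\{\pm1\}^n$, set
$$\pi(s)=2^{-n}\det(I+\operatorname{diag}(s)Q)=2^{-n}\sum_S\det Q_S\prod_{i\in S}s_i .$$
This is nonnegative because $\operatorname{diag}(s)Q$ is orthogonal. Hence $\pi$ is a probability distribution with $\mathbb E\prod_{i\in S}s_i=\det Q_S$. It follows that
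$$|q'\pm q|\le\mathbb E|s_j\pm1|=1\pm Q_{jj}.$$
Since $|q'-q|\le q'+q$, the claim follows. ∎

#### 6.4.3 Proof of Proposition 3

**Step 1: choice of a reference system.** Let $g_k=g(N^k)$. Lemma 2(b), applied with weights $2a_j-1$, gives $\Phi(N^k)\ge g_k/2-O(1/p)$. Since $\Delta\le0$, both $\sum_kg_k$ and $P$ are bounded. The harmonic series diverges, so we can choose $i\in\{1,\dots,p\}$ with $ig_i\to0$.

**Step 2: the systems share their residual variances.** Define $\rho^k_j=r_j(N^k)-1$ for $j\ne k$, and $\rho_k^k=0$. Let $\bar\rho=p^{-1}\sum_{k\ge1}\rho^k$.

Each $N^k(N^k)^\top$ differs from a principal submatrix of $MM^\top$ by a matrix of rank at most 2. On their common indices, the Gram matrices of systems $k$ and $i$ thus differ by a matrix of rank at most 4. The diagonal of such a matrix has $\ell_1$ norm at most twice its Frobenius norm. Adding the two missing coordinates and using Lemma 2(a),
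$$\|\rho^k-\rho^i\|_1\le3\left(2\sqrt{g_k}+g_k+2\sqrt{g_i}+g_i\right).$$
Averaging over $k$ gives $\|\bar\rho-\rho^i\|_1\to0$.

Lemma 2(a) and Jensen's inequality give $\sum_{k\ge1}g_k\ge p\sum_j\phi(1+\bar\rho_j)$. Hence $\|\bar\rho\|_\infty\to0$, and by Cauchy–Schwarz,
$$\sum_{k\ge1}g_k\ge\left(\tfrac12-o(1)\right)\|\bar\rho\|_1^2 .$$
In particular $\|\bar\rho\|_1$ is bounded. Since $\Phi(N^0)\ge-O(1/p)$, (6) gives
$$\Delta\ge\tfrac12\|\bar\rho\|_1^2+p\sum_j(a_j-1)\bar\rho_j+P-o(1). \tag{15}$$

**Step 3: factorization.** Write $N^i=UQ$, with $Q$ orthogonal and $U$ upper triangular with positive diagonal. Put
$$\ell_j=\log U_{jj}^2\ \ (j\ne i),\qquad\ell_i=0,\qquad q_j=\exp\Big(-\tfrac12\sum_{l\ge j}\ell_l\Big).$$
For trailing $S$ we have $N^i_S=U_SQ_S$. Thus $\sum\ell_j=0$, and the $q_j$ are the trailing minors of $Q$, so they lie in $(0,1]$. For $j\ne i$,
$$\rho_j^i-\ell_j=\phi(U_{jj}^2)+\sum_{l>j}U_{jl}^2\ge0,$$
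and these terms sum to $g_i$. Hence $\|\bar\rho-\ell\|_1\to0$, and (15) gives (11). The same identity gives $\|U-I\|_F^2\le g_i$ and $\|\ell\|_2^2=O(g_i)$. In particular,
$$\sum_{j\le i}|\ell_j|=O\big(\sqrt{ig_i}\big)\to0 .$$

**Step 4: the interventional penalty.** For $j>i$ we have $B_{ij}=0$. So column $j$ of $N^i$ is column $j$ of $M$ with one entry deleted. Since $\|N^i-Q\|_F\to0$ and $P$ is bounded,
$$P\ge\sum_{j>i}t_j(1-Q_{jj}^2)-o(1).$$
With $\delta_j=|q_{j+1}-q_j|$, Lemma 5 gives
$$1-Q_{jj}^2\ge\delta_j(2-\delta_j)=(1+o(1))\,q_j|\ell_j| .$$
This proves the first part of (12).

Finally, let $s_j=\frac12\sum_{l\ge j}|\ell_l|$. Since $\sum\ell_j=0$, we have $q_j\ge e^{-\min\{s_j,T-s_j\}}$. The $s_j$ partition $[0,T]$ with vanishing mesh, so
$$\sum_jq_j|\ell_j|\ge2\int_0^Te^{-\min\{s,T-s\}}\,ds-o(1)=4(1-e^{-T/2})-o(1).\qquad∎$$

#### 6.4.4 Proof of Theorem 2

Necessity is Proposition 1. If sufficiency fails for arbitrarily large $p$, there is a sequence satisfying (3) with $W\ne W_0$ and $\Delta\le0$.

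By (10), for some fixed $c\in(0,1)$ and large $p$, the intervals with centers $a_j$ and radii $(1-c)t_j/p$ meet pairwise. They therefore share a point. Since $\sum\ell_j=0$,
$$p\sum_ja_j\ell_j\ge-(1-c)\sum_jt_j|\ell_j| .$$
Using (12), $t_j\le4$ and $4(1-e^{-T/2})\ge2T-T^2/2$,
$$\sum_jt_j|\ell_j|\le P+4\sum_j(1-q_j)|\ell_j|+o(1)\le P+2T^2+o(1).$$
Now (11) gives $0\ge c(P+2T^2)-o(1)$. So $P\to0$, which contradicts Proposition 2. ∎

#### 6.4.5 Proof of Theorem 3

**The crossing.** The inequality $4(1-e^{-T/2})\ge2T-T^2/2$ shows that $\tau_2(t)=2t>\tau_1(t)$ for $t\le4$. For $t\ge32$, we have $\tau_2(t)\le4\sqrt{2t}<\tau_1(t)$. Let $t^*$ be the first crossing. The function $\tau_2$ is concave, and its chord from $(4,8)$ to $(t^*,\tau_1(t^*))$ has slope below 1. Since $\tau_1'>1$, there is no later crossing.

**Lower bound.** Fix $0<\tau<\tau_2(t)$. We claim that, for large $p$, every $a$ satisfying (3) and $p\eta\le\tau$ is safe. Otherwise take a sequence with $W\ne W_0$ and $\Delta\le0$. Then $p\sum a_j\ell_j\ge-\tau T$, and (12) gives $2T^2+P\ge\tau_2T-o(1)$. By (11),
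$$0\ge(1-\tau/\tau_2)(2T^2+P)-o(1).$$
So $P\to0$, which contradicts Proposition 2.

If $t<t^*$, choose $\tau\in(\tau_1,\tau_2)$. Then (3) implies $p\eta\le\tau$ for large $p$. Together with Proposition 1, this gives the exact formula and its limit.

If $t\ge t^*$, then $p\eta\le\tau<\tau_2\le\tau_1$ implies (3) for large $p$. Hence $\liminf p(\kappa_p(t)-1)\ge\tau_2$.

**Upper bound.** Let $\tau>\tau_2(t)$, and choose $T>0$ with $2T^2+4t(1-e^{-T/2})<\tau T$. With $m=\lfloor p/2\rfloor$, set
$$(a_j,r_j)=\begin{cases}(1+\tau/p,\ e^{-T/m}),&j\le m,\\(1,\ e^{T/(p-m)}),&j>m.\end{cases}$$
Apply Lemma 4, whose constant $c$ is here $e^{-T/2}$. We have $a_jr_j=1+O(1/p)$ and $\sum\phi(r_j)=O(1/p)$. So the $\chi$ terms in (9) total at most $O(1/p)$. Expanding the first sum in (9),
$$\Delta\le2T^2-\tau T+4t(1-e^{-T/2})+O(1/p),$$
which is negative for large $p$. Thus $\limsup p(\kappa_p(t)-1)\le\tau_2$. ∎

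### 6.5 Proof of Corollaries 1 and 2

The `dotears` weights satisfy $\hat\Omega_{kk}\to t_k\sigma_k^2$ almost surely, so $a_k\propto1/t_k$. The empirical loss is a quadratic in the off-diagonal entries of $W$. Its coefficients converge almost surely to those of a multiple of (1), whose quadratic part is positive definite. Its minimizers over the closed set $\mathcal D$ are therefore eventually bounded, and their limit points minimize (1). Thus safety implies universal consistency. By Proposition 1, failure of (3) rules it out.

For $t_j\le t_l$, the bound in (3) is smaller with $t_j$ in the numerator than with $t_l$, because $x+1/x$ increases for $x\ge1$. With $a_j/a_l=t_l/t_j$, it reads
$$(p-2)t_l+\frac{t_l}{1+t_l}\le(p-1)t_j+t_j^2 .$$
Each side is increasing in its variable, so only the pair $(t_{\min},t_{\max})$ matters. Rearranging gives (4), and Theorem 2 completes Corollary 1.

By (7), $b_k=B_{\cdot k}^\top$, so amplification replaces $\zeta_k$ by $\sqrt L\,\zeta_k$. It multiplies each strength by $L$ and leaves $a$ unchanged. Estimating $b_k$ by least squares does not change the limiting second moments. Since $\Psi\le p\eta$, Theorem 1(a) gives Corollary 2. ∎
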